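# The Worst-Case Price of Approximately Equivariant Policies in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2025) showed that the optimal value function of an approximately $G$-invariant MDP is invariant up to an explicit error $\alpha$, and left the corresponding question for policies open. We determine how far a policy must depart from equivariance to exploit the asymmetry. For finite MDPs and finite groups, we study the best stationary policy whose equivariance error in total variation is at most $\delta$, and measure its loss at the worst initial state. In the worst case, this loss is within absolute constants of $\alpha\min\{1,(1-\delta)|G|,(1-\delta)/(1-\gamma)\}$, where $\gamma$ is the discount factor. It converges to $\alpha(1-\delta)/(1-\gamma\delta)$ as $|G|\to\infty$. Some exactly equivariant policy always loses at most $\alpha$. When transitions are compared in a Kantorovich metric and $\gamma\to1$, allowing any $\delta\le 1-2/(2|G|-1)$ does not improve this guarantee at all. For $|G|=2$ and $\gamma\to1$ we find the whole trade-off curve, both with and without symmetry breaking in the transitions. For history-dependent policies, the factor $|G|$ in the rate becomes $\log|G|$.

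## 1 INTRODUCTION

Symmetry lets a reinforcement learning (RL) agent reuse its experience in one state at every transformed copy of that state. If a finite Markov decision process (MDP) is exactly invariant under a group, then some optimal policy is equivariant, so the constraint costs no reward.

Few tasks are exactly symmetric. Park et al. (2025) therefore introduced MDPs whose rewards and transitions are invariant up to small errors, and proved that $|Q^*(s,a)-Q^*(gs,ga)|\le\alpha$ for an explicit $\alpha$. They used this result to motivate approximately equivariant actors and critics. They left open how $\pi(s)$ and $\pi(gs)$ are related, and which kinds of symmetry breaking favor a relaxed policy.

For exactly optimal policies there is no useful relation, since an arbitrarily small perturbation can break a tie. The substantive question is a trade-off: how much reward is lost if the action distributions at $s$ and $gs$ may differ by at most $\delta$? One might hope that a slightly asymmetric task needs only a slightly asymmetric policy. In the worst case this hope fails, and we quantify the failure.

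For finite MDPs and finite groups, with loss measured at the worst initial state, our contributions are to:

- determine the worst-case loss of stationary policies up to absolute constants for all $|G|$, $\gamma$ and $\delta$, and exactly as $|G|\to\infty$,
- show that, for Kantorovich transition error and $\gamma\to1$, stationary policies with $\delta\le1-2/(2|G|-1)$ have no better guarantee than exactly equivariant ones,
- compute the exact trade-off for a single reflection as $\gamma\to1$, which separates reward asymmetry from transition asymmetry,
- show that memory reduces the dependence on the group from $|G|$ to $\log|G|$, and no further.

## 2 RELATED WORK

**Reinforcement Learning with Inexact Symmetry.** Closest to this work is Park et al. (2025), whose model we adopt. Yu et al. (2024) give a similar bound on $Q^*$ for Markov games, and penalize the divergence between $\pi(s)$ and $\pi(gs)$ during training. Chang et al. (2025) compare $Q^*$ with the optimal values of a group-averaged MDP. Bou Chaaya and Bennis (2026) give a performance bound for exactly equivariant multi-agent policies under partial symmetry. These are upper bounds for value functions or for the endpoint $\delta=0$. To our knowledge, the dependence of the loss on $\delta$ has not been characterized.

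**Approximately Equivariant Models.** Finzi et al. (2021) and Wang et al. (2022) build networks with relaxed equivariance. Petrache and Trivedi (2023) study the trade-off between approximation and generalization in supervised learning, and van der Knaap et al. (2026) prove generalization bounds for approximately reflection-equivariant policies. We study the approximation error in control, where an action forced by the constraint also changes later states.

**Approximate Models and Planning.** Ravindran and Barto (2004) bound the loss of policies lifted through approximate homomorphisms, and Lobel and Parr (2024) give a tight simulation lemma. Neither constrains the distance between two policies. We borrow three standard ideas. The upper bound at $\delta=0$ is an application of generalized policy improvement (Barreto et al., 2017). Moving forced actions into the environment follows the treatment of $\varepsilon$-soft policies by Sutton and Barto (2018). Our history-dependent policy uses weighted majority (Littlestone and Warmuth, 1994).

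## 3 BACKGROUND

### 3.1 Markov Decision Processes

Let $M=(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with $\gamma\in(0,1)$. Policies are stochastic and stationary unless stated otherwise. We write $PU(s,a)=\sum_{s'}P(s'|s,a)U(s')$, and denote the Bellman operators by $T$ and $T^\pi$. We use two standard facts. First, $T^\pi U\ge U$ implies $V^\pi\ge U$. Second, every policy, stationary or not, satisfies
$$V^*(s_0)-V^\pi(s_0)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big).\tag{1}$$

### 3.2 Approximately Invariant MDPs

Let $G$ be a group of order $K\ge2$, with identity $e$, acting on $\mathcal S$ and $\mathcal A$. A function class $\mathscr F$ defines the integral probability metric (IPM) $d_{\mathscr F}(\mu,\nu)=\sup_{f\in\mathscr F}|\mu f-\nu f|$. With $\rho_{\mathscr F}(f)=\inf\{\rho>0:f/\rho\in\mathscr F\}$, we have $|\mu f-\nu f|\le\rho_{\mathscr F}(f)\,d_{\mathscr F}(\mu,\nu)$. For the Kantorovich metric, $\rho_{\mathscr F}$ is the Lipschitz constant.

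**Definition 1** (Park et al., 2025). $M$ is $(G,\epsilon_R,\epsilon_P)$-invariant if, for all $g,s,a$,
$$|R(gs,ga)-R(s,a)|\le\epsilon_R,\qquad d_{\mathscr F}\big(P(g\,\cdot\mid gs,ga),P(\cdot\mid s,a)\big)\le\epsilon_P.$$
We set $\alpha=\big(\epsilon_R+\gamma\rho_{\mathscr F}(V^*)\epsilon_P\big)/(1-\gamma)$.

Write $V_g(s)=V^*(gs)$ and $Q_g(s,a)=Q^*(gs,ga)$. Applying the definition at $(gs,ga)$ with the element $g^{-1}$ and the test function $V^*$ gives
$$|Q_g-R-\gamma PV_g|\le(1-\gamma)\alpha.\tag{2}$$
The left side vanishes for $g=e$. Hence $\|Q_g-Q_e\|_\infty\le(1-\gamma)\alpha+\gamma\|Q_g-Q_e\|_\infty$, which recovers the theorem of Park et al.:
$$|Q_g-Q_e|\le\alpha,\qquad|V_g-V_e|\le\alpha.\tag{3}$$

### 3.3 Approximately Equivariant Policies

We apply the notion of approximate equivariance used by Park et al. to the map from states to action distributions.

**Definition 2.** A policy is $\delta$-equivariant, written $\pi\in\Pi_\delta$, if $\frac12\sum_a|\pi(ga|gs)-\pi(a|s)|\le\delta$ for all $g$ and $s$.

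Thus $\delta=0$ is exact equivariance and $\delta=1$ is no constraint.

## 4 RESULTS: THE PRICE OF APPROXIMATE EQUIVARIANCE

**Definition 3.** The price of $\delta$-equivariance is
$$\Lambda=\Lambda(G,\gamma,\delta)=\sup\ \min_{\pi\in\Pi_\delta}\frac{\|V^*-V^\pi\|_\infty}{\alpha}.$$
The supremum ranges over all IPMs, all $\epsilon_R,\epsilon_P$, and all finite $(G,\epsilon_R,\epsilon_P)$-invariant MDPs with discount $\gamma$ and $0<\alpha<\infty$. We write $\Lambda_0$ for the supremum restricted to exactly invariant transitions, with $\alpha=\epsilon_R/(1-\gamma)$.

Clearly $\Lambda_0\le\Lambda$. Rescaling the rewards preserves the ratio, so our lower bounds hold for arbitrarily small $\alpha$. Throughout, $\delta\in[0,1)$ and
$$\beta=1-\delta,\qquad\theta=\frac{1-\delta}{1+\delta},\qquad H=\frac1{1-\gamma},\qquad N(x)=\min\{1,\beta x,\beta H\}.$$

### 4.1 Large Groups

**Theorem 1.** *For all integers $r\ge2$ and $n\ge1$ with $1+n(r-1)\le K$,*
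$$\Big(1-\frac1r\Big)\big(1-(\gamma\delta)^n\big)\frac{1-\delta}{1-\gamma\delta}\ \le\ \Lambda_0\ \le\ \Lambda\ \le\ \frac{1-\delta}{1-\gamma\delta}.$$
*In particular, for fixed $\gamma$ and $\delta$, both prices converge to $(1-\delta)/(1-\gamma\delta)$ as $K\to\infty$.*

For example, take $\gamma=0.99$ and a large group. A policy allowed to move 90% of its probability mass between symmetric states can still be forced to lose more than $0.91\alpha$. The lower bound holds even for the expected loss under one fixed initial distribution. The proof is in Appendix A.

### 4.2 Groups of a Given Order

Let $\kappa=\dfrac{(K-1)\beta}{2-K\beta}$ if $K\beta<2$, and $\kappa=\infty$ otherwise.

**Theorem 2.** *For every $\gamma$, $\Lambda\le\min\{1,2\kappa\}$. Conversely, $\liminf_{\gamma\to1}\Lambda\ge\min\{1,\kappa\}$, and this lower bound uses only Kantorovich metrics. In particular,*
$$\lim_{\gamma\to1}\Lambda=1\qquad\text{whenever}\qquad\delta\le1-\frac{2}{2K-1}.$$

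In this range of $\delta$, there are MDPs in which every $\delta$-equivariant policy loses nearly $\alpha$ at some state, while an exactly equivariant policy loses at most $\alpha$ at every state. For the groups $D_1$ and $D_2$ in the control experiments of Park et al., the range extends to $\delta=1/3$ and $\delta=5/7$.

**Corollary 1.** *For all $G$, $\gamma$ and $\delta$, we have $N(K)/8\le\Lambda_0\le\Lambda\le2N(K)$.*

To guarantee a loss of $\varepsilon\alpha$ with $\varepsilon<1/8$, a policy class must therefore allow equivariance error $1-O(\varepsilon/\min\{K,H\})$. Both results are proved in Appendix B.

### 4.3 A Single Reflection

**Theorem 3.** *Let $K=2$. Then*
$$\lim_{\gamma\to1}\Lambda_0=1-\delta,\qquad\lim_{\gamma\to1}\Lambda=\min\Big\{1,\frac{2(1-\delta)}{1+\delta}\Big\}.$$
*Each right-hand side is an upper bound for every $\gamma$. The second lower bound uses only Kantorovich metrics.*

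The type of symmetry breaking thus matters even when $\alpha$ is held fixed. If only rewards are asymmetric, the guarantee improves linearly in $\delta$. If transitions may also be asymmetric, it does not improve until $\delta>1/3$. The proof is in Appendix C.

### 4.4 Policies with Memory

Definition 2 extends to history-dependent policies by letting $g$ act on every entry of the history. Let $\Lambda^{\rm h}$ and $\Lambda_0^{\rm h}$ be the resulting prices.

**Theorem 4.** *For all $G$, $\gamma$ and $\delta$, we have $N(\ln K)/7\le\Lambda_0^{\rm h}\le\Lambda^{\rm h}\le10N(\ln K)$.*

The proof is in Appendix D.

## 5 HARD DOMAINS

All our lower bounds use one template. Let $\mathcal D=\{v\in\mathbb R^G:\max_iv_i-\min_iv_i\le1\}$, and let $\mathbf e_i$ be the unit vectors. Take a finite set of nodes $Z$, kernels $P_i$ on $Z$ for $i\in G$, and vectors $q(z,a)\in\mathcal D$. Put $v(z)=\max_aq(z,a)$ coordinatewise, so that $v(z)\in\mathcal D$. We require scalars $b(z,a)$ such that
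$$\sum_{z'}P_i(z'|z,a)\,v(z')=q(z,a)+b(z,a)\mathbf 1\qquad\text{for every }i.\tag{4}$$

The MDP has states $(i,z)\in G\times Z$. The group acts by $g(i,z)=(gi,z)$ and fixes all actions. The index $i$ never changes, and we call it the *copy*. Copy $i$ moves by $P_i$ and receives reward $(1-\gamma)q_i(z,a)-\gamma b(z,a)$.

By (4), $q_i$ solves the Bellman equation, so $Q^*((i,z),a)=q_i(z,a)$. We may take $\epsilon_R=1-\gamma$, which gives $\alpha=1$ when all $P_i$ coincide. By (1), the loss of copy $i$ is the discounted sum of the *costs* $v_i(z)-q_i(z,a)$. A policy is $\delta$-equivariant exactly when, at every node, the action distributions of any two copies are within $\delta$ in total variation.

### 5.1 Tournament

This domain forces a copy through many conflicts while hiding which copy won the previous one.

Fix $I\subseteq G$ with $|I|=1+n(r-1)$. A node at level $t\in\{0,\dots,n-1\}$ is a pair $(J,B)$ with $B\subseteq J\subseteq I$, $|J|=|I|-t(r-1)$ and $|B|=r$. The $r$ actions name the members of $B$.

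Naming $i$ leaves $J'=(J\setminus B)\cup\{i\}$, and the vector $q$ of this action is the indicator of $J'$. In every copy, the next node is $(J',B')$, where $B'$ is a uniformly random $r$-subset of $J'$ containing $i$. From the last level, the next node is absorbing with $q=\mathbf e_i$. Then $v(J,B)$ is the indicator of $J$, and (4) holds with $b=0$.

### 5.2 Tug of War

Let $K=2$, $\eta\in(0,1)$, $Z=\{-n,\dots,n\}$ and $v(z)=\frac z{2n}(1,-1)$. The endpoints are absorbing with $q=v$. Elsewhere, in both copies, action $\pm1$ steps right with probability $(1\pm\eta)/2$ and left otherwise. Set
$$q(z,+1)=v(z)-\tfrac\eta n\mathbf e_2,\qquad q(z,-1)=v(z)-\tfrac\eta n\mathbf e_1.$$
Then (4) holds at interior nodes with $b=\eta/(2n)$.

### 5.3 Formula Domains

Here there are two actions, and nodes are finite expressions built by three rules.

- A *terminal node* is absorbing and has any $q=v\in\mathcal D$.
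- A *chance node* moves to an earlier node $z'$ with probability $t$, and otherwise to an earlier node $z''$. It has $q=v=tv(z')+(1-t)v(z'')-b\mathbf 1$ for any $b\in\mathbb R$.
- A *choice node* sends copy $i$ under action $a$ to an earlier node $z_{i,a}$. We require that $q^a:=v(z_{i,a})$ does not depend on $i$, and set $q(z,a)=q^a$.

A formula domain is a finite set of nodes closed under successors. For $\eta>0$, give its states the metric
$$d\big((i,z),(j,z')\big)=\mathbb 1[i\ne j]+\|v(z)-v(z')\|_\infty+\eta\,\mathbb 1[z\ne z'].$$
The group acts by isometries and $V^*$ is 1-Lipschitz. Transitions differ between copies only at choice nodes, where the successors share the vector $v$. So the Kantorovich error is at most $\eta$, and $\alpha\le1+\eta H$.

## 6 DISCUSSION

Approximate invariance of $Q^*$ does not carry over to policies that improve substantially on the loss $\alpha$. For large groups and long horizons, such policies may need almost disjoint action distributions at symmetric states, however small the asymmetry is. The lower bounds apply to any architecture or regularizer that keeps the equivariance error uniformly below $\delta$. They do not contradict the experiments of Park et al., whose domains need not be worst cases and whose relaxed weights are free to grow.

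**Limitations and Future Work.** We study what a policy class can represent, not its sample complexity. For fixed $K\ge3$, Theorem 2 leaves a gap of up to a factor of two above the stated threshold. The Kantorovich lower bounds use a purpose-built state metric and a compactness argument, so they give no bound on the number of states or on the rate in $\gamma$. We do not know whether relaxation is ever entirely useless, for fixed $K$ and some $\delta>0$, when transitions are compared in total variation.

## A PROOF OF THEOREM 1

Write $\mathbf V=(V_g)_{g\in G}$ and $\mathbf Q=(Q_g)_{g\in G}$. We first reduce value guarantees to a one-step condition.

**Proposition 1.** *Let $\phi:\mathbb R^G\to\mathbb R$ be a maximum of finitely many functions $\langle\lambda,v\rangle-c$, each with $\sum_g\lambda_g=1$ and $c\ge\alpha\sum_{g\ne e}|\lambda_g|$. If $\sum_a\pi(a|s)\phi(\mathbf Q(s,a))\ge\phi(\mathbf V(s))$ for every $s$, then $V^\pi\ge\phi(\mathbf V)$.*

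*Proof.* Let $F=\phi(\mathbf V)$. For each pair $(\lambda,c)$, inequality (2) gives
$$R+\gamma PF\ge\sum_g\lambda_g(R+\gamma PV_g)-\gamma c\ge\langle\lambda,\mathbf Q\rangle-(1-\gamma)c-\gamma c.$$
Thus $R+\gamma PF\ge\phi(\mathbf Q)$, and so $T^\pi F\ge F$. ∎

**Proposition 2.** *Let $\mu_0(\cdot|s)$ be uniform on the actions maximizing $\max_gQ_g(s,a)$. Then $\mu_0\in\Pi_0$ and $V^{\mu_0}\ge V^*-\alpha$.*

*Proof.* The function $\max_gQ_g$ is invariant, so $\mu_0$ is equivariant. Apply Proposition 1 with $\phi(v)=\max_gv_g-\alpha$. ∎

### Proof of Theorem 1

*Upper bound.* The operator $\delta T+\beta T^{\mu_0}$ is a monotone contraction. Let $U$ be its fixed point, let $\sigma$ be greedy for $U$, and put $\pi=\delta\sigma+\beta\mu_0$. Then $\pi\in\Pi_\delta$ and $V^\pi=U$.

The operator does not decrease $V^{\mu_0}$, so $U\ge V^{\mu_0}$. Hence $T^{\mu_0}U\ge V^{\mu_0}\ge V^*-\alpha$. With $x=\|V^*-U\|_\infty$, we also have $TU\ge V^*-\gamma x$. Therefore $x\le\delta\gamma x+\beta\alpha$, which is the claim.

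*Lower bound.* Use the tournament. Start in a uniformly random copy $i\in I$ at the node $(I,B)$, where $B$ is uniform among the $r$-sets containing $i$. Call the copy *alive* as long as it has always named itself. An alive copy belongs to the current $B$, and it pays cost 1 when it first names another.

Let $\omega_t(i,z)$ be the probability of being alive in copy $i$ at node $z$ at time $t$, and let $m_t$ be the total. Suppose first that every copy always names itself. By symmetry under permutations of $I$, all triples $i\in B\subseteq J$ at level $t$ then have the same probability $u_t$. So that level has $1/(ru_t)$ nodes. Under any other policy, each alive path has at most the same probability, so $\omega_t(i,z)\le u_t$.

Fix $\pi\in\Pi_\delta$ and a node $z=(J,B)$ at level $t$. Abbreviate $\omega_i=\omega_t(i,z)$. Let $\pi_j(i)$ be the probability that copy $j$ names $i$, and put $d_i=1-\pi_i(i)$. Then $\pi_j(i)\ge\beta-d_i$. If $j\in B$ maximizes $\omega_j$, then
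$$\omega_jd_j=\omega_j\sum_{i\ne j}\pi_j(i)\ge\sum_{i\ne j}\omega_i\pi_j(i)\ge\sum_{i\ne j}\omega_i(\beta-d_i).$$
Hence $\sum_{i\in B}\omega_id_i\ge\beta(\sum_{i\in B}\omega_i-u_t)$. Summing over the level gives $m_t-m_{t+1}\ge\beta(m_t-1/r)$. Since $m_0=1$, we obtain $1-m_t\ge(1-1/r)(1-\delta^t)$ for $t\le n$.

The expected loss is $\sum_{t<n}\gamma^t(m_t-m_{t+1})$. Summation by parts writes it as a nonnegative combination of the numbers $1-m_t$. It is therefore at least $(1-1/r)\beta\sum_{t<n}(\gamma\delta)^t$, which is the stated bound. Letting $r,n\to\infty$ gives the limit. ∎

## B PROOF OF THEOREM 2 AND COROLLARY 1

Let $\ell_g(s,a)=V_g(s)-Q_g(s,a)\ge0$, extended linearly to action distributions. Fix a deterministic optimal policy $\sigma$ and put $\sigma_g(s)=g^{-1}\sigma(gs)$. Then $\ell_g(s,\sigma_g(s))=0$. For $u\in G$,
$$\ell_g(us,ua)=\ell_{gu}(s,a),\qquad\sigma_g(us)=u\,\sigma_{gu}(s).\tag{5}$$

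**Proposition 3.** *Let $0<\delta<1$ and $x,y\ge0$. There are $p'\in[0,\beta]$ and $p=p'+\delta$ with*
$$p'y\le\theta px,\qquad(1-p)x\le\theta(1-p')y.$$
*If $x=y$, one may take $p'=\beta/2$.*

*Proof.* For every such pair, $p'(1-p)\le\beta^2/4$ and $p(1-p')=p'(1-p)+\delta$. Hence $p'(1-p)\le\theta^2p(1-p')$.

If $x=0$, take $p'=0$. Otherwise take the largest $p'\in[0,\beta]$ satisfying the first inequality. If $p'=\beta$, then $p=1$ and the second is trivial. If not, then $p'y=\theta px>0$, and
$$p'(1-p)x\le\theta^2p(1-p')x=\theta(1-p')p'y.$$
Divide by $p'$. The last claim follows by substitution. ∎

**Proposition 4.** *For $0<\delta<1$ there is $\pi\in\Pi_\delta$ with $\ell_e(s,\pi(s))\le\theta\sum_{g\ne e}\ell_g(s,\pi(s))$ for every $s$.*

*Proof.* Fix $s$, drop it from the notation, and identify actions with point masses. For an action distribution $\mu$, set
$$\pi_g=\delta\sigma_g+\beta\mu,\qquad\psi_g(\mu)=\ell_g(\pi_g)-\theta\sum_{h\ne g}\ell_h(\pi_g).$$
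Each $\psi_g$ is affine, so $C(s)=\{\mu:\psi_g(\mu)\le0\text{ for all }g\}$ is compact and convex. By the minimax theorem, $C(s)$ is nonempty if every distribution $\nu$ on $G$ admits a $\mu$ with $\sum_g\nu_g\psi_g(\mu)\le0$.

Label the group elements so that $\nu_1\ge\nu_2\ge\cdots$. Apply Proposition 3 with $(x,y)=(\nu_1,\nu_2)$, and define $\mu$ by $\beta\mu=p'\sigma_1+(1-p)\sigma_2$. Let $X=\sum_{h\ne1}\ell_h(\sigma_1)$ and $Y=\sum_{h\ne2}\ell_h(\sigma_2)$. Then
$$\sum_g\nu_g\ell_g(\pi_g)\le p'\nu_2X+(1-p)\nu_1Y\le\theta\big(\nu_1pX+\nu_2(1-p')Y\big)\le\theta\sum_g\nu_g\sum_{h\ne g}\ell_h(\pi_g).$$
The last step holds because $\pi_1$ gives $\sigma_1$ mass at least $p$, and $\pi_2$ gives $\sigma_2$ mass at least $1-p'$. So $C(s)\neq\emptyset$.

By (5), $C(us)=uC(s)$. The point $\mu(s)$ of least Euclidean norm in $C(s)$ is therefore equivariant. Take $\pi=\delta\sigma+\beta\mu$. ∎

For the lower bound, we extract concave functions from the formula domains.

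**Proposition 5.** *Let $c=\liminf_{\gamma\to1}\Lambda$. There are concave functions $f_i:\mathcal D\to[0,c]$, $i\in G$, unchanged by adding multiples of $\mathbf 1$ to the argument, with the following property. At an interior point where all are differentiable, put $w_{ij}=\partial f_i/\partial v_j$ and $W_i=\sum_{j\ne i}w_{ij}=-w_{ii}$. For each $i\ne j$ there are $p,p'\in[0,1]$ with*
$$p-p'\le\delta,\qquad(1-p)(1+W_i)\le p\,w_{ij},\qquad p'(1+W_j)\le(1-p')\,w_{ji}.\tag{6}$$

*Proof.* Let $L_i(z)$ denote the undiscounted expected total cost of copy $i$ from node $z$. In a formula domain of depth $k$, this is at most $\gamma^{-k}$ times the discounted loss. Let $\eta\to0$ and then $\gamma\to1$. By compactness of $\Pi_\delta$, every formula domain has a $\delta$-equivariant policy with all $L_i(z)\le c$.

Each $L_i(z)$ depends continuously on the policy at finitely many nodes, and finite unions of formula domains are formula domains. By Tychonoff's theorem, a single $\delta$-equivariant policy on the set of all nodes has $L_i(z)\le c$ everywhere. Fix it, and define
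$$f_i(v)=\sup\{L_i(z):v(z)=v\}.$$
Terminal nodes show that $f_i\ge0$. Chance nodes show that $f_i$ is concave and shift invariant.

Let $q^1,q^2\in\mathcal D$ have coordinatewise maximum $v$. Form choice nodes whose successors $z_{i,a}$ approach the supremum defining $f_i(q^a)$. Passing to a limit gives action distributions $\pi_i$, pairwise within $\delta$, such that
$$f_i(v)\ge\sum_a\pi_i(a)\big(v_i-q_i^a+f_i(q^a)\big)\qquad\text{for all }i.$$
Take $q^1=v-t\mathbf e_j$ and $q^2=v-t\mathbf e_i$. Subtract the left side, divide by $t$, and let $t\downarrow0$ along a sequence on which $\pi_i(1)\to p$ and $\pi_j(1)\to p'$. The inequalities for copies $i$ and $j$ become (6). ∎

If $W_i,W_j>-1$, then (6) forces $p>0$ and $p'<1$, and hence
$$w_{ij},w_{ji}\ge0,\qquad\frac{w_{ij}}{1+W_i+w_{ij}}+\frac{w_{ji}}{1+W_j+w_{ji}}\ \ge\ (1-p)+p'\ \ge\ \beta.\tag{7}$$

### Proof of Theorem 2

*Upper bound.* Theorem 1 gives $\Lambda\le1$. Assume $\kappa<\infty$, which implies $\delta>0$. Let
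$$\phi_1(v)=(1+\kappa)v_e-\frac{\kappa}{K-1}\sum_{g\ne e}v_g-\kappa\alpha.$$
Since $\kappa/((K-1)(1+\kappa))=\theta$, the hypothesis of Proposition 1 for $\phi_1$ is exactly the conclusion of Proposition 4. By (3), $V^\pi\ge\phi_1(\mathbf V)\ge V^*-2\kappa\alpha$.

*Lower bound.* Suppose $c<1$ in Proposition 5. Concave functions are locally Lipschitz and almost everywhere differentiable in the interior of their domain. Take common points of differentiability tending to $0$ along which the gradients converge. The limits $(w_{ij})_j$ are supergradients of $f_i$ at $0$, and they still satisfy (6).

Since $0\le f_i(\pm\mathbf e_i)\le f_i(0)\mp W_i$, we have $|W_i|\le c<1$, so (7) applies. Sum (7) over unordered pairs. For each $i$, apply Jensen's inequality to the concave function $w\mapsto w/(1+W_i+w)$. This gives
$$\frac1K\sum_i\frac{W_i}{K-1+KW_i}\ge\frac\beta2.$$
Hence some $W_i\ge0$ satisfies $W_i(2-K\beta)\ge(K-1)\beta$. It follows that $K\beta<2$ and $c\ge W_i\ge\kappa$.

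Thus $c\ge\min\{1,\kappa\}$. Finally, $\kappa\ge1$ exactly when $\beta\ge2/(2K-1)$. ∎

### Proof of Corollary 1

Theorem 1 gives $\Lambda\le\min\{1,\beta H\}$. If $\beta K\le1$, Theorem 2 also gives $\Lambda\le2\beta K$. This proves the upper bound.

For $x\in[0,1)$ we have $x^n\le1/(1+n(1-x))$, and so
$$\sum_{t<n}x^t\ge\frac1{1/n+1-x}.\tag{8}$$
Theorem 1 with $r=2$ and $n=K-1$ now gives $\Lambda_0\ge\dfrac{\beta/2}{2/K+\beta+1/H}\ge N(K)/8$. ∎

## C PROOF OF THEOREM 3

Let $G=\{e,g\}$. For $\delta>0$ we have $\kappa=\beta/(2\delta)$ and $\kappa/(1+\kappa)=\theta$. Also, $\kappa<1$ exactly when $\delta>1/3$. Theorem 2 therefore settles $\Lambda$ for $\delta\le1/3$. The next three propositions give the rest.

**Proposition 6.** *If $\delta>1/3$, then $\Lambda\le2\theta$ for every $\gamma$, and $\liminf_{\gamma\to1}\Lambda\ge2\theta$.*

*Proof.* For the upper bound, let $\phi_2(v)=v_g-\alpha$ and $\phi=\max\{\phi_1,\phi_2\}$. With $D=V_e(s)-V_g(s)$,
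$$\phi_1(\mathbf V)=V_e-\kappa(\alpha-D),\qquad\phi_2(\mathbf V)=V_e-(\alpha+D).$$
The first is at least the second exactly when $D\ge-D_0$, where $D_0=\alpha(1-\kappa)/(1+\kappa)>0$.

Use the policy of Proposition 4 on orbits with $|D|<D_0$, and $\mu_0$ on all other orbits. This policy is $\delta$-equivariant. We check the hypothesis of Proposition 1 using the piece of $\phi$ that attains the maximum at $\mathbf V(s)$.

- If $|D|<D_0$, the piece is $\phi_1$, and Proposition 4 applies.
- If $D\ge D_0$, the piece is $\phi_1$, and $\mu_0$ plays actions with $\ell_e=0$.
- If $D\le-D_0$, the piece is $\phi_2$, and $\mu_0$ plays actions with $\ell_g=0$.

The loss is thus at most $\min\{\kappa(\alpha-D),\alpha+D\}\le\alpha-D_0=2\theta\alpha$.

For the lower bound, assume $c<1$ in Proposition 5. Theorem 2 gives $c>0$. The functions $f_1,f_2$ depend only on $D=v_1-v_2\in[-1,1]$. Here $W_1=w_{12}=-f_1'$ is nondecreasing and $W_2=w_{21}=f_2'$ is nonincreasing.

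For almost every $|D|<1-c$, concavity gives $0\le f_1(-1)\le c+W_1(1+D)$, so $W_1>-1$. Likewise $W_2>-1$. By (7) and the concavity of $w\mapsto w/(1+2w)$, we get $W_1+W_2\ge2\kappa$ at these points. Therefore
$$2c\ge f_1(c-1)+f_2(1-c)\ge\int_{c-1}^{1}W_1+\int_{-1}^{1-c}W_2\ge2\kappa\cdot2(1-c)+2\kappa c.$$
On the two outer intervals, each of length $c$, we used monotonicity to compare $W_1$ and $W_2$ with their values at one common middle point. Rearranging gives $c\ge2\kappa/(1+\kappa)=2\theta$. ∎

**Proposition 7.** *For every $\gamma$, $\Lambda_0\le\beta$.*

*Proof.* Theorem 1 covers $\delta=0$, so let $\delta>0$. Let $\mathcal U$ be the set of functions $U\le V^*$ such that, for all $s$,
$$|U(s)-U(gs)|\le\alpha,\qquad\big(1-\tfrac\beta2\big)U(s)+\tfrac\beta2U(gs)\ge V^*(s)-\tfrac\beta2\alpha.$$
These conditions imply $U\ge V^*-\beta\alpha$. The set $\mathcal U$ is compact and convex, and it contains $V^*$ by (3).

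We claim that each $U\in\mathcal U$ admits $\pi\in\Pi_\delta$ with $T^\pi U\in\mathcal U$. Given the claim, the correspondence $U\mapsto\{T^\pi U:\pi\in\Pi_\delta\}\cap\mathcal U$ has nonempty convex values and a closed graph. Kakutani's theorem gives $U=T^\pi U$, so $V^\pi\in\mathcal U$, as required.

To prove the claim, fix an orbit $\{s,gs\}$. Put $u_1(a)=(R+\gamma PU)(s,a)$ and $u_2(a)=(R+\gamma PU)(gs,ga)$, and let
$$\bar u_1=\big(1-\tfrac\beta2\big)u_1+\tfrac\beta2u_2,\qquad\bar u_2=\tfrac\beta2u_1+\big(1-\tfrac\beta2\big)u_2.$$
Since $P$ is exactly invariant and $\epsilon_R+\gamma\alpha=\alpha$,
$$|u_1-u_2|\le\alpha,\qquad\bar u_1\ge Q_e(s,\cdot)-\tfrac\beta2\alpha,\qquad\bar u_2\ge Q_g(s,\cdot)-\tfrac\beta2\alpha.$$
Let $a_k$ maximize $\bar u_k$, and put $x=u_1(a_1)-u_1(a_2)$ and $y=u_2(a_2)-u_2(a_1)$. Maximality gives $x\ge\theta y$ and $y\ge\theta x$. As $\theta<1$, both are nonnegative.

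Take $p,p'$ from Proposition 3. At $s$, play $a_1$ with probability $p$ and $a_2$ otherwise. At $gs$, play $ga_1$ with probability $p'$ and $ga_2$ otherwise. If $gs=s$, choose $a_2=ga_1$. Then $x=y$, and $p'=\beta/2$ makes the two prescriptions agree.

The function $U'=T^\pi U$ satisfies $U'\le V^*$ and
$$U'(s)=u_1(a_1)-(1-p)x=u_1(a_2)+px,$$
$$U'(gs)=u_2(a_1)+(1-p')y=u_2(a_2)-p'y.$$
So $U'(s)-U'(gs)$ lies between $(u_1-u_2)(a_2)$ and $(u_1-u_2)(a_1)$, and hence in $[-\alpha,\alpha]$. The two inequalities of Proposition 3 say that the weighted averages of $U'$ at $s$ and at $gs$ are at least $\bar u_1(a_1)$ and $\bar u_2(a_2)$. These are at least $V^*(s)-\beta\alpha/2$ and $V^*(gs)-\beta\alpha/2$. Thus $U'\in\mathcal U$. ∎

**Proposition 8.** $\liminf_{\gamma\to1}\Lambda_0\ge\beta$.

*Proof.* Let $c$ be this limit inferior, and assume $c<1$. Use the tug of war. For fixed $n$ and $\eta$, the absorption time has geometric tails uniformly over policies, so discounted losses converge uniformly to undiscounted ones. Hence some $\pi\in\Pi_\delta$ has undiscounted losses $L_1,L_2\le c$ at all nodes. We fix $\eta$ and let $n\to\infty$.

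Let $u_z$ and $u'_z$ be the mean actions of the two copies, so that $u_z-u'_z\le2\delta$. For $-n\le z<n$ define
$$X_z=1+2n\big(L_1(z)-L_1(z+1)\big),\qquad Y_z=1+2n\big(L_2(z+1)-L_2(z)\big).$$
The expected one-step costs are $\eta(1-u_z)/(2n)$ and $\eta(1+u'_z)/(2n)$. For $|z|<n$, the equations for $L_1$ and $L_2$ become
$$(1+\eta u_z)X_z=(1-\eta u_z)X_{z-1}+2\eta,\qquad(1-\eta u'_z)Y_{z-1}=(1+\eta u'_z)Y_z+2\eta.\tag{9}$$

*Step 1: positivity on a middle interval.* If $X_{z-1}\ge0$, then $X_z\ge\eta$. So the negative $X_z$ form an initial segment $z<z_0$. When $X_z<0$, the value of $X_{z-1}$ given by (9) is largest at $u_z=-1$. This yields
$$1+X_{z-1}\le\frac{1-\eta}{1+\eta}(1+X_z).$$
Thus $\sum_{z<z_0}(1+X_z)\le1/\eta$. Since $L_1(-n)=0$,
$$c\ge L_1(z_0)=\sum_{z<z_0}\frac{1-X_z}{2n}\ge\frac{n+z_0}{n}-\frac1{2\eta n}.$$
The mirror argument applies to $Y$. So there is $m=(1-c)n-O(1)$ with $X_z,Y_z\in[\eta,1+2n]$ for $-m-1\le z\le m$.

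*Step 2: averaging.* For $|z|\le m$, equation (9) and $\ln(1-x)\le-x$ give
$$\ln\frac{X_{z-1}}{X_z}+\ln\frac{Y_z}{Y_{z-1}}\le2\operatorname{artanh}(\eta u_z)-2\operatorname{artanh}(\eta u'_z)-\frac{2\eta}{1+\eta}\Big(\frac1{X_z}+\frac1{Y_{z-1}}\Big).$$
The first two terms on the right total at most $4\eta\delta/(1-\eta^2)$. Summed over $|z|\le m$, the left side telescopes to $O(\ln n)$ in absolute value. So the average of $1/X_z+1/Y_{z-1}$ is at most $2\delta/(1-\eta)+o(1)$.

On the other hand, telescoping the definitions shows that the averages of $X_z$ and $Y_{z-1}$ are each at most $1+2nc/(2m+1)=1/(1-c)+o(1)$. Convexity of $1/x$ now gives $2(1-c)\le2\delta/(1-\eta)$. Let $\eta\to0$. ∎

## D PROOF OF THEOREM 4

*Upper bound.* By Theorem 1, it suffices to prove $\Lambda^{\rm h}\le10\beta\ln K$ when $\beta\le1/4$. Let $m_g$ count the past steps $k$ with $a_k\ne\sigma_g(s_k)$. Let $\mu_t$ play $\sigma_g(s_t)$, where $g$ is drawn with probability proportional to $2^{-m_g}$. By (5), $\mu_t$ is an equivariant function of the history. So $\pi=\delta\sigma+\beta\mu_t$ is $\delta$-equivariant.

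Put $x_t=1-\mu_t(\sigma(s_t))$ and $\Phi=\ln\sum_g2^{m_e-m_g}$. Then $\Phi\ge0$, and initially $\Phi=\ln K$. With probability $\beta x_t$, the policy deviates from $\sigma$, and $\Phi$ rises by at most $\ln2$. Otherwise $\Phi$ changes by $\ln(1-x_t/2)\le-x_t/2$. The expected change is at most
$$\Big(-\frac38+\frac{\ln2}4\Big)x_t\le-\frac{x_t}5.$$
Hence $\mathbb E\sum_tx_t\le5\ln K$. By (3), each deviation costs $\ell_e(s,\sigma_g(s))\le2\alpha$. By (1), the loss is at most $10\alpha\beta\ln K$.

*Lower bound.* Apply the template of Section 5 to a complete binary tree of depth $n=\lfloor\log_2K\rfloor$, whose leaves are absorbing and labeled by distinct copies. Each action moves to a child. Let $v(z)$ be the indicator of the labels at or below $z$, and let $q(z,a)$ be the vector $v$ of the child. Then $\alpha=1$.

Histories from the root to a given node in different copies are images of one another under $G$. So each internal node has a child that is chosen with probability at most $1-\beta/2$ by every copy labeled at or below that child. Otherwise two copies would differ by more than $\delta$.

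Follow such children down to a leaf, labeled $i$. At each step, copy $i$ leaves this path with probability at least $\beta/2$, and it then pays cost 1. By (8) and $n\ge\frac12\ln K$, its loss is at least
$$\frac\beta2\sum_{t<n}\big(\gamma(1-\beta/2)\big)^t\ge\frac{\beta/2}{1/n+\beta/2+1/H}\ge\frac{N(\ln K)}7.\qquad∎$$
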